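# Asymptotic Coverage of Mixed Model Confidence Bands for Penalized Splines

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krivobokova, Kneib and Claeskens (2010) proposed to allow for the bias of a penalized spline by replacing the volume-of-tube critical value $c$ with its mixed model counterpart $c_m$. We determine what this replacement achieves for Gaussian errors, a regular design, sufficiently many quasi-uniform knots and a derivative penalty of order $q\ge2$. We show that $c_m^2-c^2$ tends to $\log\{(2q-1)/(2q-3)\}$. With the smoothing parameter and the error variance estimated by restricted maximum likelihood, we obtain the frequentist coverage up to $o(1)$ for a class that contains every function with a bounded nonzero $q$th derivative. The band is conservative if this derivative has modulus of continuity $o(|\log t|^{-1/2})$, and this condition is sharp. For almost every path of certain Gaussian series of borderline smoothness $q$, the bias matters in the limit, and we compute how much of it $c_m$ absorbs. For Hölder functions of Sobolev smoothness below $q$, and enough knots, the coverage has lower limit zero.

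*Key words and phrases.* Confidence band; Mixed model; Penalized spline; Restricted maximum likelihood; Volume of tube.

## 1 Introduction

The volume-of-tube formula gives simultaneous confidence bands for the expectation of a linear smoother (Sun and Loader, 1994). A band for the regression function itself must also cope with the bias and with a smoothing parameter chosen from the data. For penalized splines, Krivobokova, Kneib and Claeskens (2010), henceforth KKC, addressed both problems through the mixed model representation. They estimate the smoothing parameter by restricted maximum likelihood (REML), keep the frequentist standard error, and take the critical value $c_m$ from the mixed model. Their Theorem 1 relates $c_m$ to the usual critical value $c$ and is their argument that the bias is accounted for. The coverage itself was examined by simulation. Wiesenfarth et al. (2012) carried the method over to additive models.

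The coverage theorems known for related bands are of two kinds. Some use a deterministic smoothing parameter, as do Shang and Cheng (2013) for smoothing splines and Yang et al. (2017) for Gaussian process regression. Others allow a data-driven choice and bound the coverage from below. Szabó et al. (2015) and Serra and Krivobokova (2017) do so for inflated credible balls, Sniekers and van der Vaart (2020) for inflated credible bands, and Yoo and van der Vaart (2017) for tube formula bands tuned by a Lepski rule. REML is known to undersmooth sufficiently smooth functions (Wahba, 1985; Krivobokova, 2013). To our knowledge, the limiting coverage of the bands of KKC has not been determined.

In this paper we determine it, for Gaussian errors, a penalty of order $q\ge2$, and the design and knot conditions (A1)–(A3) of the appendix. We first find the limit of $c_m^2-c^2$, which corrects Theorem 1 of KKC and needs neither their additional assumption nor the truth of the mixed model. For a class that includes all $f$ with bounded nonzero $f^{(q)}$, we then show that their band of nominal level $1-\alpha$ has coverage

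$$\exp\left\{-\alpha\,\Gamma_n\sqrt{\frac{2q-3}{2q-1}}\right\}+o(1),$$

where $\Gamma_n\ge1$ is an explicit functional of the bias. This holds on the whole interval, boundary included, with all parameters estimated by REML. Finally, we find conditions under which $\Gamma_n$ tends to one, is unbounded, or has a nontrivial limit, and we show that smoothness essentially $q$ is necessary for coverage when there are enough knots.

Section 2 defines the estimator and the bands. Section 3 compares the critical values and Section 4 treats coverage. Numerical examples and a discussion follow in Sections 5 and 6. All proofs are in the appendix.

## 2 Penalized splines and three bands

We observe

$$Y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with fixed $x_i\in[0,1]$, continuous $f$, and independent $N(0,\sigma^2)$ errors of unknown variance. Assumptions (A1)–(A3) say that the $K$ interior knots are quasi-uniform, that the design has a continuous positive limiting density $\rho$, and that $K\asymp n^{\nu/(2q+1)}$ with $1<\nu<2q+1$.

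### 2.1 Penalized spline estimator

Let $\mathcal S$ be the space of splines of degree $p$ with these knots. Throughout, $2\le q\le p$. The estimator $\tilde f=S_\lambda Y$ minimizes

$$\sum_{i=1}^n\{Y_i-s(x_i)\}^2+\lambda\int_0^1\{s^{(q)}(x)\}^2dx \tag{2}$$

over $s\in\mathcal S$. For a function $g$, $S_\lambda g$ is the spline fitted to the values $g(x_i)$. We also write $S_\lambda$, or $S$, for the $n\times n$ hat matrix, and in quadratic forms we identify $f$ with the vector of the $f(x_i)$. The bandwidth belonging to $\lambda$ is $h=(\lambda/n)^{1/(2q)}$; matching subscripts and accents on $\lambda$ and $h$ always indicate this relation.

With a row vector $P(x)$ of basis functions, the basis matrix $P$ and the penalty matrix $D$, put

$$l(x)=P(P^tP+\lambda D)^{-1}P(x)^t,\qquad l_m(x)=(P^tP+\lambda D)^{-1/2}P(x)^t .$$

Then $\tilde f(x)=l(x)^tY$ has standard deviation $\sigma\|l(x)\|$.

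### 2.2 Restricted maximum likelihood

In the mixed model the penalized coefficients are Gaussian random effects with variance $\sigma^2/\lambda$, and $\sigma\|l_m(x)\|$ is the standard deviation of the prediction error. Let $1=s_1=\dots=s_q>s_{q+1}\ge\dots\ge s_n\ge 0$ be the eigenvalues of $S_\lambda$. The REML estimator $\hat\lambda$ is a global minimizer over $(0,\infty)$ of

$$\mathcal L(\lambda)=(n-q)\log V(\lambda)-\sum_{j>q}\log(1-s_j),\qquad V(\lambda)=Y^t(I-S_\lambda)Y, \tag{3}$$

and $\hat\sigma^2=V(\hat\lambda)/(n-q)$. Any measurable choice of minimizer may be used, and we put $\hat\lambda=n$ if there is none. The mixed model only serves to define these quantities. All coverage probabilities are computed under (1), with $f$ given.

### 2.3 The bands

Let $\kappa_0$ and $\kappa_{m,0}$ be the lengths of the curves $l(x)/\|l(x)\|$ and $l_m(x)/\|l_m(x)\|$, $x\in[0,1]$. For fixed $\alpha\in(0,1)$, the critical value $c$ solves

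$$\alpha=\frac{\kappa_0}{\pi}\exp(-c^2/2)+2\{1-\Phi(c)\}, \tag{4}$$

and $c_m$ solves the same equation with $\kappa_{m,0}$. With $\hat f=S_{\hat\lambda}Y$ and everything evaluated at $\hat\lambda$, the fixed effect, conditional and marginal bands are

$$\mathbf F:\ \hat f\pm c\,\hat\sigma\|l\|,\qquad \mathbf C:\ \hat f\pm c_m\hat\sigma\|l\|,\qquad \mathbf M:\ \hat f\pm c_m\hat\sigma\|l_m\|. \tag{5}$$

Band $\mathbf C$ is the one that KKC recommend for frequentist use. We write $f\in\mathbf C$ if it contains $f(x)$ for all $x\in[0,1]$.

## 3 The mixed model critical value

Define

$$R_q=\sqrt{\frac{2q-1}{2q-3}},\qquad k_q=\frac{2q-1}{4q^2\sin\{\pi/(2q)\}},\qquad I_\rho=\int_0^1\rho^{1/(2q)},\qquad \pi_\rho(x)=\frac{\rho(x)^{1/(2q)}}{I_\rho},$$

and $d(x)=\min(x,1-x)$.

**Theorem 1** *Assume (A1) and (A2), and let $h\to0$ and $Kh\to\infty$. Then*

$$\kappa_{m,0}\sim\frac{I_\rho}{h}\left[\frac{\sin\{\pi/(2q)\}}{\sin\{3\pi/(2q)\}}\right]^{1/2},\qquad \frac{\kappa_{m,0}}{\kappa_0}\to R_q,\qquad c_m^2=c^2+\log\frac{2q-1}{2q-3}+o(1). \tag{6}$$

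*Moreover, uniformly over any sets on which $d(x)/h\to\infty$ uniformly,*

$$nh\|l(x)\|^2\sim k_q\,\rho(x)^{1/(2q)-1},\qquad \frac{\|l_m(x)\|^2}{\|l(x)\|^2}\to\frac{2q}{2q-1}. \tag{7}$$

The limit of $c_m^2-c^2$ depends on the order of the penalty alone. Asymptotically, using $c_m$ amounts to using $c$ with $\alpha$ replaced by $\alpha/R_q$.

Theorem 1 of KKC states that $c_m^2=c^2+2(\kappa_{m,0}-\kappa_0)/\kappa_0+o(1)$. It comes from linearizing $\log(\kappa_{m,0}/\kappa_0)$. By (6) the ratio does not tend to one, so the remainder does not vanish. For $q=2$ their expression tends to $2(\sqrt3-1)\approx1.46$, whereas the true limit is $\log3\approx1.10$.

Formula (6) also replaces their bound $O(K)$ on the two lengths by the exact order $1/h$, which is smaller. The second limit in (7) is a local form of a ratio known for smoothing splines (Wahba, 1983).

## 4 Frequentist coverage

### 4.1 A formula for the coverage

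We use the following condition, in which $f$ may depend on $n$. A bounded $j$th derivative always means a Lipschitz derivative of order $j-1$.

**(B)** There are numbers $E_n$, bounded below by a positive constant and above by a power of $\log n$, and decompositions $f=f_1+f_2+f_3$ depending on $n$, such that with $h_0=(nE_n)^{-1/(2q+1)}$,

$$\begin{aligned}
&\|f_1^{(q)}\|_2^2\sim E_n,\qquad f_1^{(q)}(0)=f_1^{(q)}(1)=0,\qquad h_0^2\|f_1^{(q+1)}\|_\infty^2=o(E_n),\\
&\|f_2^{(q)}\|_2^2=o(E_n),\qquad \|f_2^{(q)}\|_\infty^2=o(E_n\log n),\qquad \|f_3\|_\infty^2=o(h_0^{2q}E_n/\log n).
\end{aligned}$$

Every fixed $f$ with bounded nonzero $f^{(q)}$ satisfies (B) with $E_n=\|f^{(q)}\|_2^2$. To see this, take $f_3=0$, and let $f_1^{(q)}$ be smooth, uniformly bounded, supported in $(0,1)$, and convergent to $f^{(q)}$ in $L^2$ sufficiently slowly. Section 4.3 gives examples with $E_n\to\infty$.

Let $\lambda_n$ be the smallest positive solution of

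$$\lambda\|(S_\lambda f)^{(q)}\|_2^2=\sigma^2\operatorname{tr}(S_\lambda^2). \tag{8}$$

At $\lambda=\lambda_n$, with $u_n=\sqrt{2\log(1/h_n)}$, define the standardized bias and the bias factor by

$$b(x)=\frac{S_\lambda f(x)-f(x)}{\sigma\|l(x)\|},\qquad \Gamma_n=\int_0^1\cosh\{u_nb(x)\}\,e^{-b(x)^2/2}\,\pi_\rho(x)\,dx. \tag{9}$$

**Theorem 2** *Assume (A1)–(A3) and (B). For large $n$, $\lambda_n$ exists and $\Gamma_n\ge1$. Further, $\hat\lambda/\lambda_n\to1$ in probability,*

$$h_n\sim\left(\frac{\sigma^2k_qI_\rho}{nE_n}\right)^{1/(2q+1)}, \tag{10}$$

*and*

$$P(f\in\mathbf F)=e^{-\alpha\Gamma_n}+o(1),\qquad P(f\in\mathbf C)=e^{-\alpha\Gamma_n/R_q}+o(1),\qquad P(f\in\mathbf M)\to1. \tag{11}$$

*At each $x\in(0,1)$, the half-widths of $\mathbf F$ and $\mathbf C$ are*

$$\sigma\left\{\frac{2k_q\,\rho(x)^{1/(2q)-1}\log n}{(2q+1)\,nh_n}\right\}^{1/2}\{1+o_p(1)\}.$$

Thus the bias multiplies the error rate by $\Gamma_n$, and $c_m$ divides it by $R_q$. Under (B), the lower limit of the coverage of $\mathbf C$ is at least $1-\alpha$ if and only if

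$$\limsup_{n\to\infty}\Gamma_n\le R_q\,|\log(1-\alpha)|/\alpha .$$

The last assertion sharpens the order bound in Theorem 2 of KKC to an exact constant, which does not involve the number of knots.

### 4.2 Functions with $q$ derivatives

Write $\omega(g,t)$ for the modulus of continuity of $g$.

**Theorem 3** *Assume (A1)–(A3).*

*(a) Let $f^{(q)}$ be bounded and nonzero, with modulus of continuity $o(|\log t|^{-1/2})$ on each open interval of a finite partition of $[0,1]$. Then*

$$P(f\in\mathbf F)\to e^{-\alpha},\qquad P(f\in\mathbf C)\to e^{-\alpha/R_q}.$$

*(b) Let $\Omega$ be positive, nondecreasing and concave on $(0,1]$, with $\Omega(t)|\log t|^{1/2}\to\infty$ as $t\to0$. Let $\mathcal X$ be the closure of $C^\infty[0,1]$ in the norm $\|f\|_{C^q}+\sup_t\omega(f^{(q)},t)/\Omega(t)$. For all $f$ in a dense $G_\delta$ subset of $\mathcal X$, the coverage probabilities of $\mathbf F$ and $\mathbf C$ have lower limit zero.*

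In case (a), REML alone removes the effect of the bias. Replacing $\alpha$ by $|\log(1-\alpha)|$ in (4), for $\alpha<1-e^{-1}$, then gives $\mathbf F$ limiting coverage exactly $1-\alpha$.

The choice $\Omega\equiv1$ in (b) gives $\mathcal X=C^q[0,1]$, the class for which $\mathbf C$ was proposed. The band therefore fails at a generic member of that class. Category arguments for confidence bands go back at least to Giné and Nickl (2010).

### 4.3 Functions of borderline smoothness

There is a regime in which the bias and the correction are of the same order. Let $\xi_k,\xi_k'$ be independent standard normal variables, let $A,\theta>0$, and put

$$f(x)=\sum_{k\ge1}\frac{\sqrt{e_k}}{(2\pi k)^q}\{\xi_k\cos(2\pi kx)+\xi_k'\sin(2\pi kx)\},\qquad e_k\sim A\,\frac{(\log k)^{\theta-1}}{k}. \tag{12}$$

Almost surely $f$ is Hölder of every order below $q$ but has no square integrable $q$th derivative. For $\theta=1$ the variances of the coefficients follow the pure power law $k^{-2q-1}$. In the next theorem one path is drawn and then held fixed.

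**Theorem 4** *Assume (A1)–(A3). Almost every path of (12) satisfies (B), so that (11) holds, and*

$$\Gamma_n\to\int_0^1\exp\left\{\frac{\theta}{2q\,\pi_\rho(x)}\right\}\pi_\rho(x)\,dx .$$

*In particular, for $\rho\equiv1$,*

$$P(f\in\mathbf F)\to\exp\{-\alpha e^{\theta/(2q)}\},\qquad P(f\in\mathbf C)\to\exp\{-\alpha e^{\theta/(2q)}/R_q\}.$$

Neither the amplitude $A$ nor the noise level $\sigma$ appears in the limit. Note that $\log R_q>1/(2q-1)$. Hence, for $\theta=1$ and $\rho\equiv1$, the value $c_m$ compensates for a non-negligible bias at every order $q\ge2$ and every level $\alpha$. This is a precise sense in which the proposal of KKC works.

### 4.4 Rougher functions

The last result needs no condition like (B) and no self-similarity. Let $H^s$ be the $L^2$ Sobolev space on $[0,1]$.

**Theorem 5** *Assume (A1)–(A3). Let $f$ be fixed and Hölder of some order $s_0\in(0,q)$ with $\nu/(2q+1)>1/(2s_0+1)$. If $\liminf_nP(f\in\mathbf C)>0$, then $f\in H^s$ for every $s<q$. The same holds for $\mathbf F$.*

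The condition on $\nu$ says that there are enough knots for smoothness $s_0$. As an example, take $(q-1)$ times integrated Brownian motion, which is the continuous version of the mixed model itself. Its paths are Hölder of every order below $q-1/2$ and do not lie in $H^{q-1/2}$. If $\nu>(2q+1)/(2q)$, the coverage of $\mathbf C$ therefore has lower limit zero at almost every path.

## 5 Examples

Table 1 evaluates the limits for a second order penalty, $\rho\equiv1$ and nominal level 0.95. For the series (12), the limiting coverage of $\mathbf C$ is at least 0.95 exactly when

$$\theta\le4\log\{\sqrt3\,|\log0.95|/0.05\}\approx2.30 .$$

| Function | $\lim\Gamma_n$ | $\mathbf F$ | $\mathbf C$ | $\mathbf M$ |
|---|---|---|---|---|
| As in Theorem 3(a) | 1 | 0.951 | 0.972 | 1 |
| (12), $\theta=1$ | 1.284 | 0.938 | 0.964 | 1 |
| (12), $\theta=2$ | 1.649 | 0.921 | 0.954 | 1 |
| (12), $\theta=4$ | 2.718 | 0.873 | 0.925 | 1 |

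Table 1: Limiting coverage probabilities from Theorems 2–4.

For two smooth functions and $n\le500$, KKC report simulated coverages of 0.92 to 0.96 for $\mathbf C$ and of 0.94 to 1.00 for $\mathbf M$. Close agreement with the first row should not be expected at such sample sizes, since Gaussian extremes converge slowly (Hall, 1991).

## 6 Discussion

The mixed model critical value provides a fixed allowance for bias, namely the factor $R_q$ in the error rate. The allowance is not needed for the functions of Theorem 3(a). It is of the right order for the borderline functions of Theorem 4, and it is too small for the rougher functions of Theorem 5.

These results concern individual functions, or sequences satisfying (B). Theorem 3(b) rules out uniform coverage of $\mathbf C$ over balls of $C^q$. We have not treated rates of convergence, non-Gaussian errors, or the penalty order $q=1$, for which the limiting mixed model error process is not differentiable.

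## Appendix. Technical details

### A.1 Assumptions and notation

The assumptions follow the many-knots setting of Claeskens et al. (2009) and KKC.

(A1) The knots are simple, and the ratio of the largest to the smallest knot spacing is bounded.

(A2) The empirical distribution function $Q_n$ of the $x_i$ satisfies $\sup|Q_n-Q|=o(K^{-1})$, where $Q$ has a continuous positive density $\rho$ on $[0,1]$.

(A3) $K\asymp n^{\nu/(2q+1)}$ for some $1<\nu<2q+1$.

We write $L=\log n$. The letters $C$ and $\gamma$ denote large and small positive constants that may change from line to line. We use two facts about splines with mesh width $\delta$ under (A1).

First, there is a linear projector $\mathcal Q$ onto $\mathcal S$ such that

$$\|(g-\mathcal Qg)^{(j)}\|_{L^r(J)}\le C\delta^{k-j}\|g^{(k)}\|_{L^r(\tilde J)},\qquad 0\le j\le k\le p+1,\quad j\le p,\quad r\in\{2,\infty\}. \tag{13}$$

Here $J$ is any knot interval, and $\tilde J$ is its union with a bounded number of neighbours. The restriction of $\mathcal Qg$ to $J$ depends only on $g$ on $\tilde J$ (Schumaker, 2007, Chapter 6).

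Second, the $L^2$ projector $\Pi$ onto splines of degree $p-q$ is bounded in the supremum norm (de Boor, 1976). Hence $\|g-\Pi g\|_\infty\le C\delta\|g'\|_\infty$.

It is convenient to rescale to $t=x/h\in[0,T]$, with $T=1/h$. The mesh width becomes $\delta\asymp1/(Kh)$. Let $\mu$ put mass $1/(nh)$ at each $t_i=x_i/h$, and define

$$a(g,s)=\int gs\,d\mu+\int g^{(q)}s^{(q)}dt .$$

The fit is characterized by $a(Sy,s)=\int ys\,d\mu$ for all $s\in\mathcal S$. By (A2), $\mu(J)=\int_J\rho(ht)\,dt+o(\delta)$ uniformly over intervals $J$.

Split $[0,T]$ into $\lfloor T\rfloor$ equal cells $I_k$, and let $a_k$ be the part of $a$ coming from $I_k$. Integration by parts shows that replacing $d\mu$ by $\rho(ht)\,dt$ changes $a_k(g,g)$ by $o(\delta)\|g\|^2_{H^1(I_k)}$. For bounded $\delta$ and large $n$ this gives

$$a_k(g,g)\asymp\|g\|^2_{H^q(I_k)},\qquad g\in H^q(I_k). \tag{14}$$

Let $G_t=G(t,\cdot)\in\mathcal S$ be defined by $a(G_t,s)=s(t)$ for all $s\in\mathcal S$. Then

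$$l_i(x)=\frac{G(t,t_i)}{nh},\qquad l(x)^tl(x')=\frac{\langle G_t,G_{t'}\rangle_\mu}{nh},\qquad l_m(x)^tl_m(x')=\frac{G(t,t')}{nh}. \tag{15}$$

Put $v(t)=G_t/\|G_t\|_\mu$ and $w(t)=\|v'(t)\|_\mu$, so that $\kappa_0=\int_0^Tw\,dt$.

### A.2 The kernel and the critical values

Equivalent kernels and their exponential decay are familiar from Silverman (1984), Nychka (1995) and Schwarz and Krivobokova (2016). We need derivative bounds up to the boundary for non-uniform knots, and obtain them by a cut-off argument of the kind used for finite elements.

**Lemma 1** *Assume (A1) and (A2). There is $C_1$ such that, for large $n$ and $C_1/K\le h\le1$, the following hold in the variable $t$.*

*(i) $|\partial_t^j\partial_z^kG(t,z)|\le Ce^{-\gamma|t-z|}$ for $j,k<q$.*

*(ii) Let $g\in\mathcal S$ satisfy $a(g,s)=\int ys\,d\mu+\int y_0s^{(q)}dt+\int y_1s^{(q-1)}dt$ for all $s\in\mathcal S$. Then $\max_{j\le q}\|g^{(j)}\|_\infty\le CN$, where $N=\max_k\int_{I_k}|y|\,d\mu+\|y_0\|_\infty+\|y_1\|_\infty$.*

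*(iii) $\|G_t\|_\mu\asymp1$ and $w(t)\asymp1$. The first two derivatives of $1/\|G_t\|_\mu$ are bounded, and those of $G_t$ and $v(t)$ are bounded in $L^2(\mu)$. For each $\epsilon>0$, $|\langle v(t),v(t')\rangle_\mu|$ is bounded away from one on $|t-t'|\ge\epsilon$.*

*(iv) Let $Kh\to\infty$, $ht\to x$ and $\min(t,T-t)\to\infty$. For $j=0,1$, the functions $z\mapsto(\partial_t^jG)(t,t+z)$ converge in $C^1$ on compact sets to $(-1)^jH^{(j)}$, where*

$$H(z)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{i\zeta z}}{\rho(x)+\zeta^{2q}}\,d\zeta .$$

**Proof of Lemma 1**

(i) For $j<q$, the spline $g=\partial_t^jG_t$ represents the functional $s\mapsto s^{(j)}(t)$. By (14) and Sobolev's inequality, $a(g,g)\le C$.

Let $I_k$ lie to the right of $t$, and let $\chi$ be a smooth function that rises from 0 to 1 on the middle third of $I_k$. For $C_1$ large, $s=\mathcal Q(\chi g)$ vanishes to the left of $I_k$ and equals $g$ to its right. By (13) and (14), $a_k(s,s)\le Ca_k(g,g)$. Since $a(g,s)=0$,

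$$\sum_{i>k}a_i(g,g)\le Ca_k(g,g).$$

These tail sums therefore decrease geometrically, and the same holds to the left of $t$. Thus

$$\|\partial_t^jG_t\|_{H^q(I_k)}\le Ce^{-\gamma\operatorname{dist}(t,I_k)}, \tag{16}$$

and Sobolev's inequality gives (i).

(ii) For $j<q$, take $s=\partial_t^jG_t$ and use (16). For $j=q$, put

$$W(t)=\int\frac{(z-t)_+^{q-1}}{(q-1)!}\,(y-g)(z)\,d\mu(z)+\int_t^Ty_1(z)\,dz .$$

Testing with splines whose derivatives of order below $q$ vanish at 0 gives $g^{(q)}=\Pi(W+y_0)$. Since $\|g^{(q-1)}\|_\infty\le CN$, it follows that $|\int_J\Pi W|\le CN$ for every interval $J$ inside a cell.

On each cell, $W$ is a polynomial of degree below $q$ plus a function that is bounded by $CN$ together with its derivative. On polynomials of degree below $q$, $\sup_J|\int_J\cdot\,|$ is a norm. Hence

$$\|W\|_\infty+\|W'\|_\infty\le C\Big(N+\sup_J\Big|\int_JW\Big|\Big)\le C(N+\|W-\Pi W\|_\infty)\le C(N+\delta\|W'\|_\infty).$$

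For $C_1$ large the last term is absorbed on the left, which proves (ii).

(iii) Apply (ii) to $g=Sy$ with $\|y\|_\mu\le1$. By duality, $\|\partial_t^jG_t\|_\mu\le C$ for $j\le2$. The smoother reproduces linear functions, so $\int G_t\,d\mu=1$. By (i), a bounded neighbourhood of $t$ carries at least half of this integral. The Cauchy–Schwarz inequality then gives $\|G_t\|_\mu\ge\gamma$, and the remaining upper bounds follow.

Reproduction of linear functions also gives

$$\int v'(t)(z)\,(z-t)\,d\mu(z)=\frac1{\|G_t\|_\mu},\qquad \int\{v(t')\pm v(t)\}(z)\,(z-t)\,d\mu(z)=\frac{t'-t}{\|G_{t'}\|_\mu}.$$

The same truncation argument bounds $w(t)$ from below. It also bounds $\|v(t')\pm v(t)\|_\mu$ from below on $\epsilon\le|t-t'|\le C$. For larger distances, $|\langle v(t),v(t')\rangle_\mu|\le1/2$ by (i).

(iv) By (16), every subsequence has a further subsequence that converges, weakly in $H^q$ and strongly in $C^1$ on compact sets, to some $g\in H^q(\mathbb R)$. For smooth compactly supported $\varphi$, test the defining equation with the image under $\mathcal Q$ of $\varphi(\cdot-t)$. By (13) with $k=q+1$, this image differs from $\varphi(\cdot-t)$ by $o(1)$ in $H^q$. In the limit,

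$$\rho(x)\int g\varphi+\int g^{(q)}\varphi^{(q)}=\varphi^{(j)}(0).$$

Taking Fourier transforms gives $g=(-1)^jH^{(j)}$. $\square$

**Proof of Theorem 1**

For $0<k<2q$,

$$\int_0^\infty\frac{\zeta^{k-1}\,d\zeta}{1+\zeta^{2q}}=\frac{\pi}{2q\sin\{k\pi/(2q)\}},\qquad \int_0^\infty\frac{\zeta^{k-1}\,d\zeta}{(1+\zeta^{2q})^2}=\Big(1-\frac k{2q}\Big)\frac{\pi}{2q\sin\{k\pi/(2q)\}}.$$

Consider a sequence as in Lemma 1(iv). By (15) and Lemma 1(i), $nh\|l_m\|^2\to H(0)$ and $nh\|l\|^2\to\rho(x)\int H^2$. Parseval's identity and the case $k=1$ give (7).

In the variable $t$, the squared speed of $l_m/\|l_m\|$ is $w_m^2=\partial_t\partial_zG/G-(\partial_tG/G)^2$, evaluated at $z=t$. Since $H$ is even, the cases $k=1$ and $k=3$ give

$$w_m^2\to-\frac{H''(0)}{H(0)}=\rho(x)^{1/q}\frac{\sin\{\pi/(2q)\}}{\sin\{3\pi/(2q)\}},\qquad w^2\to\frac{\int H'^2}{\int H^2}=-\frac{2q-3}{2q-1}\,\frac{H''(0)}{H(0)}. \tag{17}$$

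Both speeds are bounded on $[0,T]$, by Lemma 1 and $G(t,t)\ge\|G_t\|_\mu^2$. Dominated convergence gives the first two parts of (6). Since $\kappa_0\to\infty$, equation (4) implies

$$c^2=2\log\{\kappa_0/(\pi\alpha)\}+o(1), \tag{18}$$

and likewise for $c_m$. Subtracting completes the proof. $\square$

Because Theorem 1 holds for arbitrary sequences, it is uniform over ranges of $h$ whose endpoints satisfy its conditions.

### A.3 The bias and the REML estimator

The eigenvectors of $S_\lambda$ do not depend on $\lambda$, and its nonzero eigenvalues have the form $1/(1+\lambda\eta_j)$ (Demmler and Reinsch, 1975). Put $\Psi_f(\lambda)=f^t(I-S_\lambda)f$, the minimum of (2) for noiseless data. This function is nondecreasing and concave, its derivative is convex, and

$$\lambda\Psi_f'(\lambda)=f^tS(I-S)f=\lambda\|(Sf)^{(q)}\|_2^2\le\Psi_f(\lambda).$$

**Lemma 2** *In the setting of Lemma 1, the following hold in the variable $x$, for $j\le q$.*

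*(a) $\|Sg\|_\infty\le C\|g\|_\infty$.*

*(b) $h^j\|(Sg-g)^{(j)}\|_\infty\le Ch^q\|g^{(q)}\|_\infty$.*

*(c) $h^j\|(Sg-g)^{(j)}\|_\infty\le Ch^{q+1}\|g^{(q+1)}\|_\infty$ if $g^{(q)}(0)=g^{(q)}(1)=0$.*

*(d) If $g^{(q)}$ is bounded and has modulus of continuity $\omega$ on $(x-r,x+r)\subset[0,1]$, then*

$$|Sg(x)-g(x)|\le Ch^q\{\omega(h)+\|g^{(q)}\|_\infty e^{-\gamma r/h}\}.$$

*(e) For $g\in H^q$, $\Psi_f(\lambda)\le C\sum_i(f-g)^2(x_i)+C\lambda\|g^{(q)}\|_2^2$ and $\|Sg-g\|_2\le Ch^q\|g^{(q)}\|_2$.*

**Proof of Lemma 2**

Part (a) follows from Lemma 1(i). In the variable $t$,

$$a(Sg-\mathcal Qg,s)=\int(g-\mathcal Qg)s\,d\mu+\int(g-\mathcal Qg)^{(q)}s^{(q)}-\int g^{(q)}s^{(q)} .$$

Lemma 1(ii) and (13) give (b). They also give (c), once the last term is integrated by parts.

For (d), let $g_0\in\mathcal S$ be the Taylor polynomial of degree $q$ at the given point. Lemma 1(i) and Taylor's formula bound $S(g-g_0)(t)$ as claimed. Further,

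$$(Sg_0-g_0)(t)=-g_0^{(q)}\{G_t^{(q-1)}(T)-G_t^{(q-1)}(0)\},$$

and Lemma 1(i) applies again.

For (e), each knot interval contains $O(n/K)$ design points. By (13) with $j=0,1$ and Sobolev's inequality on each knot interval, $\sum_i(g-\mathcal Qg)^2(x_i)\le CnK^{-2q}\|g^{(q)}\|_2^2$. Inserting $\mathcal Qg$ in (2) gives the first bound. The second follows by taking $f=g$ and applying (14) to $Sg-g$. $\square$

**Lemma 3** *Assume (A1)–(A3). There is a constant $C_2$, and for each $B>0$ a constant $C_B>B$, neither depending on $f$, with the following property. Let $f$ depend on $n$, let $h_1,h_2\to0$ and $Kh_1\to\infty$, and suppose that*

$$\Psi_f(\lambda_1)\le B/h_1,\qquad \Psi_f(\lambda_2)\ge C_B/h_1 .$$

*Then $\hat\sigma=\sigma+O_p(\sqrt{K/n})$ and, with probability tending to one,*

$$\mathcal L'(\hat\lambda)=0,\qquad h_1/C_B\le\hat h\le h_2,\qquad \hat\lambda\Psi_f'(\hat\lambda)\le C_2/\hat h .$$

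**Proof of Lemma 3**

By (15), Lemma 1, monotonicity in $\lambda$ and $\operatorname{rank}S\le K+p+1$,

$$\operatorname{tr}S\asymp\operatorname{tr}S^2\asymp\min(K,1/h),\qquad h\le1 .$$

The function $\mathcal D(\lambda)=-\sum_{j>q}\log(1-s_j)$ is nonnegative and satisfies $\lambda\mathcal D'=q-\operatorname{tr}S$. By Taylor's formula, a spline $g$ orthogonal at the design points to polynomials of degree below $q$ has $\sum_ig(x_i)^2\le Cn\|g^{(q)}\|_2^2$. Hence $s_{q+1}\le1-\gamma$ at $h=1$, so that $\mathcal D(n)\le C$. Integration gives $\mathcal D(\lambda)\le C/h$ for $h\le1$.

Let $z_j$ be the coordinates of $\varepsilon/\sigma$ in the eigenbasis. By the law of the iterated logarithm, $\Xi=\max_jj^{-2/3}|\sum_{i\le j}(z_i^2-1)|=O_p(1)$. Summation by parts and Jensen's inequality give, for all $\lambda$ and $k=1,2$, with $s_{n+1}=0$,

$$|\varepsilon^tS^k\varepsilon/\sigma^2-\operatorname{tr}S^k|\le\Xi\sum_j(s_j^k-s_{j+1}^k)j^{2/3}\le\Xi\,(\operatorname{tr}S)^{2/3}. \tag{19}$$

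Also $|V(\lambda)^{1/2}-\|\varepsilon\||\le\Psi_f(\lambda)^{1/2}+(\varepsilon^tS\varepsilon)^{1/2}$. Thus, uniformly over the $\lambda$ with $\Psi_f(\lambda)\le K$,

$$\sigma_\lambda^2:=V(\lambda)/(n-q)=\sigma^2+O_p(\sqrt{K/n}). \tag{20}$$

Differentiating (3) gives

$$\lambda\mathcal L'(\lambda)=Y^tS(I-S)Y/\sigma_\lambda^2-\operatorname{tr}S+q. \tag{21}$$

For $\lambda\le\lambda_1$ we have $f^tS(I-S)f\le B/h_1$. By (19), (20) and the Cauchy–Schwarz inequality, uniformly in these $\lambda$,

$$\lambda\mathcal L'(\lambda)\le-\{1+o_p(1)\}\operatorname{tr}S^2+C\{B/h_1+(B\operatorname{tr}S/h_1)^{1/2}\}.$$

With probability tending to one, this is negative for all $h\le h_1/C_B$ when $C_B$ is large.

Next, $\lambda_2>\lambda_1$ and $0\le S_{\lambda_1}-S_{\lambda_2}\le S_{\lambda_1}$. With probability tending to one,

$$V(\lambda_2)-V(\lambda_1)\ge\tfrac12\{\Psi_f(\lambda_2)-\Psi_f(\lambda_1)\}-\varepsilon^tS_{\lambda_1}\varepsilon\ge\{(C_B-B)/2-C\}/h_1 .$$

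Since $V$ is nondecreasing and $nh_1\to\infty$, every $\lambda\ge\lambda_2$ then satisfies

$$\mathcal L(\lambda)-\mathcal L(\lambda_1)\ge\{\gamma(C_B-B)-C\}/h_1>0$$

for $C_B$ large. So the minimum is attained, at a stationary point in the stated range.

The inequality $\mathcal L(\hat\lambda)\le\mathcal L(\lambda_1)$ gives $V(\hat\lambda)\le V(\lambda_1)e^{C/(nh_1)}$. Together with (20) and the monotonicity of $V$, this proves the claim on $\hat\sigma$. Finally, (21) vanishes at $\hat\lambda$, so that $f^tS(I-S)f\le2\hat\sigma^2\operatorname{tr}S+2\varepsilon^tS\varepsilon$ there. By (19), this is at most $C_2/\hat h$ with probability tending to one. $\square$

**Lemma 4** *Under (A1)–(A3) and (B), $\lambda_n$ exists for large $n$ and satisfies (10). For some $\gamma>0$, $\hat\lambda/\lambda_n=1+O_p(n^{-\gamma})$ and $\hat\sigma/\sigma=1+O_p(n^{-\gamma})$.*

**Proof of Lemma 4**

Note that $\lambda_0E_n=1/h_0$. Consider any window on which $\lambda/\lambda_0$ stays in a fixed compact subinterval of $(0,\infty)$. Uniformly on the window, Lemma 2(e) gives $\Psi_f(\lambda)\le C\lambda E_n$ and $\Psi_{f_2+f_3}(\lambda)=o(\lambda E_n)$. Lemma 2(c) gives $\|(Sf_1-f_1)^{(q)}\|_2^2=o(E_n)$. Consequently

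$$\Psi_f'(\lambda)=\|(Sf)^{(q)}\|_2^2\sim E_n .$$

As $\Psi_f'$ is convex and the window is arbitrary, $\lambda\Psi_f''(\lambda)=o(E_n)$. Since $\Psi_f\ge\lambda\Psi_f'$, Lemma 3 applies with $h_1=h_0$ and $h_2=Ch_0$. It gives the claim on $\hat\sigma$ and places $\hat\lambda$ in a fixed window.

Put $U(\lambda)=\lambda\Psi_f'(\lambda)/\sigma^2-\operatorname{tr}S^2$. Below a sufficiently large window, $U<0$, because there $\lambda\Psi_f'(\lambda)\le\Psi_f(\lambda_0)\le C/h_0$. On the window, $\lambda U'\ge\gamma/h_0$, because $\operatorname{tr}S^2$ is decreasing. By (7) and Lemma 1(iii),

$$\operatorname{tr}S^2=\sum_i\|l(x_i)\|^2\sim k_qI_\rho/h .$$

Hence $U$ has exactly one zero in the window. This zero is $\lambda_n$, and it satisfies (10).

The term $f^tS(I-S)\varepsilon$ and its derivative in $\log\lambda$ have variances at most $\sigma^2\Psi_f(\lambda)=O(1/h_0)$. Its supremum over the window is therefore $O_p(h_0^{-1/2})$. By (19)–(21), $\lambda\mathcal L'=U+O_p(n^{-\gamma}/h_0)$ uniformly on the window. The lower bound on $\lambda U'$ finishes the proof. $\square$

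We also need to compare two values $\lambda,\lambda'$ in the range of Lemma 1. The normal equations give $S_{\lambda'}-S_\lambda=(\lambda/\lambda'-1)(I-S_{\lambda'})S_\lambda$ and $\lambda\,\partial l/\partial\lambda=-(I-S)l$. With Lemma 2(a), for any data $y$,

$$\|S_{\lambda'}y-S_\lambda y\|_\infty\le C\Big|\frac{\lambda}{\lambda'}-1\Big|\big(\|S_\lambda y-f\|_\infty+\|S_{\lambda'}f-f\|_\infty\big),\qquad \Big|\frac{\partial\log\|l(x)\|}{\partial\log\lambda}\Big|\le1. \tag{22}$$

### A.4 The tube formula in the presence of bias

Let $Z=l^t\varepsilon/(\sigma\|l\|)$, regarded as a process in $t$. The next lemma counts crossings, following Cramér and Leadbetter (1967). A similar functional of the drift appears in the local power calculation of Bickel and Rosenblatt (1973), and for Gaussian sequences in Leadbetter et al. (1983, Chapter 6).

**Lemma 5** *Assume (A1)–(A3) and $T=n^{1/(2q+1)+o(1)}$. Let $u^2\sim2\log T$ with $u>0$, and let $b$ be deterministic with $\max_{j\le2}\|b^{(j)}\|_\infty=o(u)$ in the variable $t$. Then*

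$$P(\|Z+b\|_\infty\le u)=e^{-\Lambda}+o(1),\qquad \Lambda=\frac{e^{-u^2/2}}{\pi}\int_0^T\cosh(ub)\,e^{-b^2/2}\,w\,dt .$$

**Proof of Lemma 5**

*Reduction to a grid.* Changing $u$ or $b$ by $o(1/u)$ multiplies $\Lambda$ by $1+o(1)$, and hence changes $e^{-\Lambda}$ by $o(1)$. The random spline $\|G_t\|_\mu Z(t)$ and its first two derivatives have bounded variances, and they are polynomials of bounded degree on $K+1$ intervals. Their suprema are thus $O_p(\sqrt L)$. By Lemma 1(iii), $\|Z''\|_\infty=O_p(\sqrt L)$.

Put $X=Z+b$ and $X_k=X(k\eta)$, where $\eta\asymp L^{-2}$ and $T/\eta$ is an integer. Then $\|X\|_\infty-\max_k|X_k|=O_p(\eta^2\sqrt L)=o_p(1/u)$, so it suffices to treat the grid. Apart from the negligible event $|X_0|>u$, we have $\max_k|X_k|\le u$ exactly when none of the events

$$A_k^\pm=\{\pm X_k\le u<\pm X_{k+1}\}$$

occurs.

*Expected number of crossings.* The variables $M=(X_k+X_{k+1})/2$ and $\Delta=(X_{k+1}-X_k)/\eta$ are independent, and $A_k^+=\{|M-u|<\eta\Delta/2\}$ up to a null set. For $t\in[k\eta,(k+1)\eta]$, $M$ has mean $b(t)+o(\eta u)$ and variance $1+O(\eta^2)$. The variable $\Delta$ has mean $b'(t)+o(1)$ and standard deviation $w(t)+o(1)$.

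We have $P(\Delta>L)\le e^{-\gamma L^2}$. Within distance $\eta L$ of $u$, the density of $M$ is $\phi\{u-b(t)\}\{1+o(1)\}$, where $\phi=\Phi'$. Therefore

$$\sum_kP(A_k^+)=\int_0^T\phi(u-b)\Big\{\frac{w}{\sqrt{2\pi}}+O(|b'|)+o(1)\Big\}dt+o(1).$$

Integration by parts gives

$$\int_0^T(u-b)\,b'^2\phi(u-b)\,dt=\big[b'\phi(u-b)\big]_0^T-\int_0^Tb''\phi(u-b)\,dt .$$

Hence $\int b'^2\phi(u-b)=o(1)\{1+\int\phi(u-b)\}$. By the Cauchy–Schwarz inequality, the same bound holds with $|b'|$ in place of $b'^2$. Adding the events $A_k^-$ and using $w\asymp1$, we obtain

$$\sum_{k,\pm}P(A_k^\pm)=\Lambda\{1+o(1)\}+o(1).$$

*Pairs of crossings.* Each event has probability at most $T^{-1+o(1)}$. We claim that two distinct events, with indices $k\le j$, have joint probability at most $T^{-1-\gamma}$. It suffices to find a centred Gaussian variable of variance at most $1-\gamma$ that exceeds $u\{1-o(1)\}$ on their intersection. Put $t=(k+1)\eta$ and $t'=(j+1)\eta$, and fix a small $\epsilon>0$.

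If $t'-t\ge\epsilon$, the average of $Z(t)$ and $Z(t')$, taken with the signs of the two events, is such a variable by Lemma 1(iii). The same average works if $t'-t<\epsilon$ and the signs differ, since $Z(t)$ and $Z(t')$ are then positively correlated.

There remains the case of equal signs, say positive, with $t'-t<\epsilon$. The intersection is empty if $j=k+1$. Otherwise it forces $X(t)>u\ge X(j\eta)$ and $X(t')>u$, so the second divided difference of $X$ at $t<j\eta<t'$ is positive. Twice this difference is an average of $X''$ over $[t,t']$ with respect to a deterministic probability density. The same average $\bar Z$ of $Z''$ therefore exceeds $-o(u)$, and it has bounded variance. Since $\langle v'',v\rangle_\mu=-w^2$,

$$\operatorname{cov}\{\bar Z,Z(t)\}\le-\min w^2+C\epsilon\le-\gamma .$$

So $Z(t)+\vartheta\bar Z$, with a small fixed $\vartheta>0$, is the required variable.

*Poisson approximation.* Delete from each $Z(k\eta)$ the errors $\varepsilon_i$ with $|t_i-k\eta|>L^2$. By Lemma 1(i), the deleted part has standard deviation $O(e^{-\gamma L^2})$. The $X_k$ have bounded densities, so the probability that any indicator of an event $A_k^\pm$ changes is smaller than every power of $1/n$. Each modified event is independent of the family of all events outside a set of $O(L^4)$ neighbours.

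Theorem 1 of Arratia et al. (1989) states that, for events $A_i$ with such neighbourhoods $N_i\ni i$,

$$\Big|P(\text{no }A_i\text{ occurs})-e^{-\sum_iP(A_i)}\Big|\le\sum_i\sum_{j\in N_i}P(A_i)P(A_j)+\sum_i\sum_{j\in N_i\setminus\{i\}}P(A_i\cap A_j).$$

Here the right side is $O(L^6T^{-\gamma})=o(1)$. $\square$

### A.5 Proofs of the coverage results

**Proof of Theorem 2**

Lemma 4 gives the statements on $\lambda_n$. The half-widths follow from Lemma 4, (6), (7) and (18).

At $\lambda_n$ we have $\sigma\|l\|\asymp h_n^q\sqrt{E_n}$. By Lemmas 1(iii) and 2(b),(c), the part of $b$ due to $f_1+f_2$ satisfies the condition of Lemma 5. By Lemma 2(a), the part due to $f_3$ is $o(1/u_n)$. So the conclusion of Lemma 5 holds for $b$ itself, and $\|b\|_\infty=o(u_n)$. The latter bound is uniform over $\lambda\asymp\lambda_n$. Since $\cosh(uy)\ge e^{y^2/2}$ for $u\ge2$ and $|y|\le u$, we get $\Gamma_n\ge1$.

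Let $u^2=u_n^2+O(1)$, so that $(u-u_n)\|b\|_\infty\to0$. Put $\mathcal I=[\sqrt{h_0},1-\sqrt{h_0}]$. By (17), $w(x/h_n)/(h_n\kappa_0)\sim\pi_\rho(x)$ uniformly on $\mathcal I$. Under either of these two densities, the complement of $\mathcal I$ contributes at most

$$C\sqrt{h_0}\,e^{u\|b\|_\infty}=o(1) \tag{23}$$

to the integral in (9). Thus $\Lambda\sim\pi^{-1}\kappa_0e^{-u^2/2}\Gamma_n$.

By Lemma 4 and (22), uniformly in $x$,

$$\frac{\hat f(x)-f(x)}{\hat\sigma\|l(x;\hat\lambda)\|}=Z(x)+b(x)+O_p(n^{-\gamma}\sqrt L),$$

where $Z$ and $b$ are taken at $\lambda_n$. By Theorem 1 and (18), the estimated critical values satisfy $c^2=2\log\{\kappa_0(\lambda_n)/(\pi\alpha)\}+o_p(1)$ and $c_m^2=c^2+2\log R_q+o_p(1)$. They are therefore within $o_p(1/u_n)$ of deterministic levels at which $\Lambda\sim\alpha\Gamma_n$ and $\Lambda\sim\alpha\Gamma_n/R_q$, respectively. This proves the first two parts of (11).

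A union bound over the grid of Lemma 5 gives $\|Z+b\|_\infty\le u_n\{1+o_p(1)\}$. It also shows that the supremum over $d(x)\le h_nL$ is $o_p(u_n)$. On that set we use $\|l_m\|\ge\|l\|$, and on its complement we use (7). It follows that $P(f\in\mathbf M)\to1$. $\square$

**Proof of Theorem 3**

(a) Here $E_n$ is constant, and $\|b\|_\infty\le C$ by Lemma 2(b). By Lemma 2(d), $u_nb\to0$ uniformly at distance more than $h_nL$ from the endpoints of the intervals of the partition. The remaining set contributes $O(h_nLe^{Cu_n})=o(1)$ to (9). Hence $\Gamma_n\to1$.

(b) For fixed $n$, the coverage is upper semicontinuous in $f\in\mathcal X$. Indeed, the law of $Y$ is continuous in total variation, the bands are closed, and Fatou's lemma applies. For either band, the set

$$\mathcal U_k=\{f:\text{ the coverage is below }1/k\text{ for some }n\ge k\}$$

is therefore open. By Baire's theorem, it suffices to show that it is dense.

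Fix $f_0\in C^\infty$ with $E=\|f_0^{(q)}\|_2^2>0$, fix $\epsilon>0$, and put $h_0=(nE)^{-1/(2q+1)}$. Let $\varphi$ be smooth with $0\le\varphi\le1$, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$. With $r=\vartheta h_0$ for a small fixed $\vartheta$, and $\beta_n=\{\Omega(h_0)\sqrt L\}^{-1}\to0$, define

$$g_n(x)=\epsilon\,\Omega(r)\,r^q\sum_{j:\ jh_0\in[1/2,\,1/2+\beta_n]}\varphi\Big(\frac{x-jh_0}{r}\Big).$$

By concavity, $\Omega(r)\min(1,t/r)\le\Omega(t)$, so $\|g_n\|_{\mathcal X}\le C\epsilon$. Since $g_n^{(q)}$ is bounded and tends to zero in $L^2$, the sequence $f_0+g_n$ satisfies (B) with $E_n=E$. By (10), $h_n/h_0$ has a positive limit that does not depend on $\vartheta$.

Lemma 1(i) and (A2) give $\|Sg_n\|_\infty\le C\vartheta\|g_n\|_\infty$ for large $n$. Choose $\vartheta$ with $C\vartheta\le1/2$. Then $g_n$ contributes at least $\gamma\Omega(h_0)$ in absolute value to $b$ on the plateaus of the bumps, which have total length at least $\gamma\beta_n$. The contribution of $f_0$ there is $O(h_0)$ by Lemma 2(d), and $b$ is bounded. Using $\cosh y\ge y^2/2$,

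$$\Gamma_n\ge\gamma\beta_n\Omega(h_0)^2L=\gamma/\beta_n\to\infty .$$

By Theorem 2, $f_0+g_n\in\mathcal U_k$ for large $n$. Since $\epsilon$ is arbitrary and such $f_0$ are dense, $\mathcal U_k$ is dense. $\square$

**Proof of Theorem 4**

In this proof, probability refers to the coefficients in (12). Put $L_0=L/(2q+1)$ and $E_n=AL_0^\theta/\theta$, so that $\log(1/h_0)\sim L_0$.

*Condition (B).* Let $F_j$ be the part of (12) with $2^{j-1}<k\le2^j$. The variance of $F_j^{(q)}(x)$ is $O(j^{\theta-1})$. Bernstein's inequality for trigonometric polynomials, a union bound over $O(2^j)$ points and the Borel–Cantelli lemma give, almost surely,

$$\|F_j^{(i)}\|_\infty=O(2^{j(i-q)}j^{\theta/2})\quad(i\le q+1),\qquad \sum_{i\le j}F_i^{(q)}(0)=O\{(j^\theta\log j)^{1/2}\}.$$

Since $\sum e_k^2<\infty$, Kolmogorov's convergence theorem gives, almost surely,

$$\Big\|\sum_{i\le j}F_i^{(q)}\Big\|_2^2=\sum_{k\le2^j}e_k+O(1)\sim A(j\log2)^\theta/\theta .$$

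Let $f_1$, $f_2$ and $f_3$ collect the blocks with $2^jh_0\le1/L$, with $1/L<2^jh_0\le L$, and with $2^jh_0>L$. Then $\|f_1^{(q)}\|_2^2\sim E_n$, $\|f_2^{(q)}\|_2^2=o(E_n)$, and

$$h_0\|f_1^{(q+1)}\|_\infty=O(\sqrt{E_n}/L),\qquad \|f_2^{(q)}\|_\infty=O(\sqrt{E_n}\log L),\qquad \|f_3\|_\infty=O(h_0^q\sqrt{E_n}L^{-q}).$$

The common boundary value $\beta=f_1^{(q)}(0)=f_1^{(q)}(1)$ is $O(\sqrt{E_n\log L})$. Transferring from $f_1$ to $f_2$ a function with $q$th derivative $\beta\{1-d(x)/\sqrt{h_0}\}_+$ gives (B).

*Variance of the bias.* Take a deterministic $\lambda\asymp\lambda_0$, and let $u=\sqrt{2\log(1/h)}$. Then $b(x)$ is centred Gaussian. With $\zeta_k=2\pi kh$, let $M_k(x)$ be the modulus of the bias of $S$ at $x$ for the function $e^{2\pi ik\cdot}$. Then

$$\operatorname{var}\{Sf(x)-f(x)\}=h^{2q}\sum_ke_k\,\zeta_k^{-2q}M_k(x)^2 .$$

On $\mathcal I$, Lemma 2(a),(d) give $M_k\le C\min(1,\zeta_k^{q+1})$. For fixed $x\in(0,1)$, Lemma 1(i),(iv) give $M_k(x)=\zeta_k^{2q}/\{\rho(x)+\zeta_k^{2q}\}+o(1)$, uniformly for bounded $\zeta_k$.

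Moreover, $ke_k\le CL_0^{\theta-1}\max(\zeta_k,1/\zeta_k)$, and $ke_k\sim AL_0^{\theta-1}$ for $\zeta_k$ in compact subsets of $(0,\infty)$. Hence $u^2\operatorname{var}b(x)$ is bounded on $\mathcal I$. By dominated convergence of the Riemann sums,

$$\operatorname{var}\{Sf(x)-f(x)\}\sim h^{2q}AL_0^{\theta-1}\int_0^\infty\frac{\zeta^{2q-1}\,d\zeta}{\{\rho(x)+\zeta^{2q}\}^2}=\frac{h^{2q}AL_0^{\theta-1}}{2q\,\rho(x)}.$$

If $h$ is asymptotic to the right side of (10), then (7) gives $\sigma^2\|l(x)\|^2\sim h^{2q}E_n\pi_\rho(x)/\rho(x)$. Since $u^2\sim2L_0$,

$$\tfrac12u^2\operatorname{var}b(x)\to\frac{\theta}{2q\,\pi_\rho(x)}.$$

For $b\sim N(0,s^2)$ we have $E\{\cosh(ub)e^{-b^2/2}\}=(1+s^2)^{-1/2}\exp[u^2s^2/\{2(1+s^2)\}]$. So, for such $h$, the expectation of

$$\Gamma(\lambda)=\int_{\mathcal I}\cosh(ub)\,e^{-b^2/2}\,\pi_\rho\,dx$$

converges to the limit stated in the theorem.

*Concentration.* For large $n$, the linear map from the coefficients $(\xi_k,\xi_k')\in\ell^2$ to $b\in L^2(\mathcal I)$ has norm at most $h^{1/5}$. For the frequencies $k\le h^{-1/2}$ this follows from $M_k\le C\zeta_k^{q+1}$ and the Cauchy–Schwarz inequality. For the others it follows from Lemma 2(e) and $\max_{k>h^{-1/2}}e_k=h^{1/2+o(1)}$. The gradient with respect to the coefficients therefore satisfies

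$$\|\nabla\Gamma(\lambda)\|\le Cuh^{1/5}\|e^{u|b|}\|_{L^2(\mathcal I)},$$

and all moments of the last factor are bounded.

For a smooth function $F$ of independent standard normal variables, $E|F-EF|^k\le C_kE\|\nabla F\|^k$, with $C_k$ independent of the dimension (Pisier, 1986, Theorem 2.2). Taking $k$ large gives

$$P\{|\Gamma(\lambda)-E\Gamma(\lambda)|>1/L\}=O(n^{-2}).$$

By the Borel–Cantelli lemma, almost surely $\Gamma(\lambda)-E\Gamma(\lambda)\to0$ uniformly over a grid of mesh $L^{-2}$ in $\log\lambda$ covering a fixed window around $\lambda_0$. By (22) and (23), $\Gamma_n=\Gamma(\lambda)\{1+o(1)\}+o(1)$ at the grid point nearest to $\lambda_n$. This grid point satisfies (10), which completes the proof. $\square$

**Proof of Theorem 5**

We may assume that $f$ is not a polynomial of degree below $q$.

*A preliminary range for $\hat h$.* Mollification gives $g$ with $\|f-g\|_\infty\le Ch^{s_0}$ and $\|g^{(q)}\|_\infty\le Ch^{s_0-q}$. By Lemma 2(e), $\Psi_f(\lambda_1)\le C/h_1$ at $h_1=n^{-1/(2s_0+1)}$, and $Kh_1\to\infty$ by assumption.

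By Taylor's formula, $\Psi_f(n)/n$ is at least a constant times the empirical mean squared distance from $f$ to the polynomials of degree below $q$. It is thus bounded below, and concavity gives $\Psi_f(\lambda)\ge\gamma\lambda$ for $\lambda\le n$. So $\Psi_f(\lambda_2)/K\to\infty$ at $h_2=n^{-\epsilon}$, for a small $\epsilon>0$. This $h_2$ meets the requirement of Lemma 3 for every $h_1$ with $Kh_1\to\infty$.

Let $\check\lambda$ be $\hat\lambda$ rounded up to a grid of mesh $n^{-3}$ in $\log\lambda$. By Lemma 3, with probability tending to one, $\lambda=\check\lambda$ satisfies

$$\gamma n^{-1/(2s_0+1)}\le h\le2n^{-\epsilon},\qquad \lambda\Psi_f'(\lambda)\le2C_2/h. \tag{24}$$

*Coverage forces a small bias.* Write $X_\lambda=Z+b$ for the standardized error at $\lambda$, and $u=\sqrt{2\log T}$. We have $|\lambda\,\partial X_\lambda/\partial\lambda|\le\|Y\|/\sigma+|X_\lambda|$ and $\|Y\|=O_p(\sqrt n)$. By Theorem 1 and Lemma 3, coverage by $\mathbf C$ or $\mathbf F$ therefore implies $\|X_\lambda\|_\infty\le u+o_p(1)$ at $\lambda=\check\lambda$.

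Fix an integer $M\ge2$ and put $\beta=(2M)^{-1/2}$. Consider a deterministic grid value that satisfies (24) but violates

$$\sum_k\sup_{I_k}b^2\le T/M. \tag{25}$$

We claim that $P(\|X_\lambda\|_\infty\le u+\beta/8)=O(n^{-5})$, uniformly over such values. This is clear if $\|b\|_\infty>L$.

Otherwise, at least $T/(2ML^2)$ cells contain a point with $|b|>\beta$. Choose at least $\gamma TL^{-4}$ such points, more than $2L^2$ apart. After the truncation used in Lemma 5, the values of $X_\lambda$ at these points are independent. Each exceeds $u+\beta/4$ in modulus with probability at least $1-\Phi(u-\beta/2)\ge T^{-1}e^{\gamma\sqrt L}$. The probability that none does is at most $\exp(-\gamma L^{-4}e^{\gamma\sqrt L})$, which proves the claim.

There are $O(n^3L)$ grid values in the range (24). Call a grid value *good* if it satisfies (24) and (25). By a union bound and the hypothesis on the coverage,

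$$\liminf_nP(\check\lambda\text{ is good})>0. \tag{26}$$

In particular, good values exist for all large $n$. Let $\bar h_n$ be the bandwidth of the largest one, and let $g_n$ be the corresponding noiseless fit $Sf$. Then $g_n$ is deterministic, and (24), (25) and Lemma 1(iii) give

$$\|f-g_n\|_2^2\le C\bar h_n\sum_k\sup_{I_k}(f-g_n)^2\le\frac{C}{Mn\bar h_n},\qquad \|g_n^{(q)}\|_2^2\le\frac{2C_2}{n\bar h_n^{2q+1}}. \tag{27}$$

*Comparison of two sample sizes.* Pass to sample size $Mn$ and take $h_1=\bar h_nM^{-1/(2q+1)}$. Each cell in (27) contains at most $CMn\bar h_n$ points of the new design. Lemma 2(e) with $g=g_n$ gives

$$\Psi_f(\lambda_1)\le\frac C{\bar h_n}+\frac{CMh_1^{2q}}{\bar h_n^{2q+1}}\le\frac B{h_1},$$

where $B$ does not depend on $M$. By Lemma 3, the REML bandwidth at this sample size is at least $h_1/C_B$ with probability tending to one. By (26), it is at most $\bar h_{Mn}$ with probability bounded away from zero. Hence, for all large $n$,

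$$\bar h_{Mn}\ge\bar h_nM^{-1/(2q+1)}/C_B .$$

Iterate along $n_j=M^jn_0$, and put $\tau=\log C_B/\log M$, taking $C_B>1$. We obtain $\bar h_{n_j}\ge\gamma n_j^{-1/(2q+1)-\tau}$. By (27),

$$\|f-g_{n_j}\|_2^2=O\big(n_j^{-2q/(2q+1)+\tau}\big),\qquad \|g_{n_j}^{(q)}\|_2^2=O\big(n_j^{(2q+1)\tau}\big).$$

Given $0<s<q$, apply the interpolation inequality $\|g\|_{H^s}\le C\|g\|_2^{1-s/q}\|g\|_{H^q}^{s/q}$ to $g=g_{n_{j+1}}-g_{n_j}$. If $M$ is large, then $\tau$ is small and these norms decrease geometrically. So $g_{n_j}$ converges in $H^s$, and its limit is $f$. $\square$

## References

Arratia, R., Goldstein, L., and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.*, 17:9–25.

Bickel, P. J. and Rosenblatt, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.*, 1:1071–1095.

Claeskens, G., Krivobokova, T., and Opsomer, J. (2009). Asymptotic properties of penalized spline estimators. *Biometrika*, 96:529–544.

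Cramér, H. and Leadbetter, M. R. (1967). *Stationary and Related Stochastic Processes.* Wiley, New York.

de Boor, C. (1976). A bound on the $L_\infty$-norm of $L_2$-approximation by splines in terms of a global mesh ratio. *Math. Comp.*, 30:765–771.

Demmler, A. and Reinsch, C. (1975). Oscillation matrices with spline smoothing. *Numer. Math.*, 24:375–382.

Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Ann. Statist.*, 38:1122–1170.

Hall, P. (1991). On convergence rates of suprema. *Probab. Theory Related Fields*, 89:447–455.

Krivobokova, T. (2013). Smoothing parameter selection in two frameworks for penalized splines. *J. R. Stat. Soc. Ser. B*, 75:725–741.

Krivobokova, T., Kneib, T., and Claeskens, G. (2010). Simultaneous confidence bands for penalized spline estimators. *J. Amer. Statist. Assoc.*, 105:852–863.

Leadbetter, M. R., Lindgren, G., and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes.* Springer, New York.

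Nychka, D. (1995). Splines as local smoothers. *Ann. Statist.*, 23:1175–1197.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, pages 167–241. Springer, Berlin.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd edition. Cambridge University Press, Cambridge.

Schwarz, K. and Krivobokova, T. (2016). A unified framework for spline estimators. *Biometrika*, 103:121–131.

Serra, P. and Krivobokova, T. (2017). Adaptive empirical Bayesian smoothing splines. *Bayesian Anal.*, 12:219–238.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.*, 41:2608–2638.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.*, 12:898–916.

Sniekers, S. and van der Vaart, A. W. (2020). Adaptive Bayesian credible bands in regression with a Gaussian process prior. *Sankhyā A*, 82:386–425.

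Sun, J. and Loader, C. R. (1994). Simultaneous confidence bands for linear regression and smoothing. *Ann. Statist.*, 22:1328–1345.

Szabó, B., van der Vaart, A. W., and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.*, 43:1391–1428.

Wahba, G. (1983). Bayesian confidence intervals for the cross-validated smoothing spline. *J. R. Stat. Soc. Ser. B*, 45:133–150.

Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Ann. Statist.*, 13:1378–1402.

Wiesenfarth, M., Krivobokova, T., Klasen, S., and Sperlich, S. (2012). Direct simultaneous inference in additive models and its application to model undernutrition. *J. Amer. Statist. Assoc.*, 107:1286–1296.

Yang, Y., Bhattacharya, A., and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.

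Yoo, W. W. and van der Vaart, A. W. (2017). The Bayes Lepski's method and credible bands through volume of tubular neighborhoods. arXiv:1711.06926.
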